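# The Price of Finite Depth in Barron Optimal Transport

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dogariu and Bruna measure the complexity of a generative model by the Barron transport distance: the least total Barron norm of an infinitely deep residual network carrying the Gaussian to the target. They ask how quickly finite-depth networks approach this limit, and suggest controlling the discretization through the time regularity of geodesics. We determine the rate, up to logarithms, for ReLU networks with contractive residual branches of unlimited width and bounded total norm. At depth $L$, the worst-case error is $L^{-1}$ in total variation and $L^{-2}$ in Wasserstein distance.

A single planar measure, arbitrarily close to the Gaussian in the Barron distance, gives the lower bounds for all depths, all norm budgets and all dimensions $d\ge2$. For this measure, the finite-depth Barron distances do not converge to the Barron distance. Moreover, no finite-cost transport to it has any fractional regularity in time, even in negative Sobolev norms in space.

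## 1 Introduction

A flow-based generative model draws a sample from the Gaussian $\gamma_d$ and moves it along an ODE $\dot X_t=v_t(X_t)$. When each drift is a two-layer network, the natural size of the model is the integral of the Barron norm $\|v_t\|_{\mathcal B}$. Dogariu and Bruna [1] minimize this over all flows ending at a target $\pi$, and obtain the *Barron transport distance*
$$D(\gamma_d,\pi)=\inf\int_0^1\|v_t\|_{\mathcal B}\,dt .$$
It is the benchmark against which they compare denoising and kernel transports.

An implemented model has finitely many layers. Question 1 of [1] therefore introduces
$$D^{(L)}(\gamma_d,\pi)=\inf\Big\{\sum_{\ell=1}^L\|w_\ell\|_{\mathcal B}:\ \big((\mathrm{Id}+w_L)\circ\cdots\circ(\mathrm{Id}+w_1)\big)_\#\gamma_d=\pi\Big\}$$
and asks for a quantitative form of $D^{(L)}\to D$. The outlook of [1] returns to discretization. It observes that geodesics for Sobolev kernels are Lipschitz in time in a weaker spatial norm, and proposes developing such estimates in general.

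We show how far this program can go. The main difficulty is the lower bound. A competing network need not follow any prescribed path or realize any prescribed map, and each of its layers has infinitely many parameters.

### 1.1 Main results

**Convergence rates.** Call a network *stable* if every branch satisfies $\|w_\ell\|_{\mathcal B}\le1/2$. This is a version of the contraction condition used in invertible ResNets [2]. Let $\mathcal N_L(R)$ be the set of Gaussian pushforwards by stable ReLU networks of depth $L$ and cost $\sum_\ell\|w_\ell\|_{\mathcal B}\le R$. Widths are unrestricted.

**Theorem 1 (Optimal depth rates, summary).** *Fix $d\ge2$ and $0<R_0<R<\infty$. As $L\to\infty$,*
$$\sup_{D(\gamma_d,\pi)\le R_0}\ \inf_{\rho\in\mathcal N_L(R)}\mathrm{TV}(\rho,\pi)=L^{-1+o(1)},\qquad
\sup_{D(\gamma_d,\pi)\le R_0}\ \inf_{\rho\in\mathcal N_L(R)}W_1(\rho,\pi)=L^{-2+o(1)}.$$

Theorems 3 and 4 give the precise bounds, which match up to a polynomial in $d$, $e^R$ and $\log L$. In total variation, no choice of path, width or constant budget improves on the exponent of Euler's scheme. In $W_1$, width buys exactly one more order.

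**Time regularity.** The same example rules out the proposed estimates on geodesics.

**Theorem 2 (Failure of convergence and of regularity, informal).** *For every $d\ge2$ and $\delta>0$ there is a target $\pi$ with $D(\gamma_d,\pi)\le\delta$ such that:*

- **(Corollary 1)** *$D^{(L)}(\gamma_d,\pi)\ge1/2$ for every $L$.*
- **(Theorem 5)** *A flow of bounded cost with piecewise constant drift needs $\varepsilon^{-1+o(1)}$ pieces to reach $\pi$ within total variation $\varepsilon$.*
- **(Corollary 2)** *No finite-cost transport to $\pi$ is Hölder continuous or of bounded variation in time, with values in any space $H^{-k}_{\rm loc}$.*

### 1.2 Related work

**Infinite-depth limits.** E, Ma and Wu [3] approximate flow-induced functions by ResNets. Sander, Ablin and Peyré [4] compare a ResNet with its associated ODE and show that regularity across layers matters. Chizat [5] quantifies the limit for trained networks. Cheng, Li, Lin and Shen [6] develop the sub-Finsler geometry of minimal-cost flows between maps. Our lower bound concerns the number of layers, and applies to every stable network with approximately the right output law.

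**Number of switches.** For Sobolev flows, Geshkovski and Ruiz-Balet [7] reach total variation error $\varepsilon$ with $O(\varepsilon^{-2})$ switches at width one. Their Remark 1.5 leaves open how width affects worst-case switch counts. Theorem 5 limits what any width can achieve on Barron balls at bounded cost.

**Depth lower bounds.** The separations of Eldan and Shamir [8] and Telgarsky [9] restrict the width of the shallower network. Koehler, Mehta and Risteski [10] bound the depth of normalizing flows from below, with a bound inversely proportional to the number of parameters per layer. Here the width is unlimited. We restrict the total norm and the state dimension instead.

**Techniques.** Our second-order scheme uses iterated integrals, as in the numerical analysis of systems with measurable controls [11]. The lower bound uses a discrete form of Kato's inequality and free-knot approximation in the style of Birman and Solomyak [12]. Encoding a residual path by its displacements over several time scales also appears in [13].

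### 1.3 Statement of AI usage

The arguments and the text of this paper were produced by an AI system.

## 2 Preliminaries

The letter $C$ denotes universal constants, and $\|\cdot\|_*$ is the nuclear norm. We write $\mathrm{TV}(\rho,\pi)=\sup_E|\rho(E)-\pi(E)|$ and identify measures with their densities. Given $d$, $R$ and $L$, set
$$\Gamma:=2de^R\log(3L).$$

### 2.1 Barron fields

As in [1], $\|w\|_{\mathcal B}$ is the least total variation of an $\mathbb R^d$-valued measure $\mu$ on $\{|a|+|b|=1\}$ with
$$w(x)=\int(a\cdot x+b)_+\,d\mu(a,b).$$
We use two facts proved in the appendix of [1]. Barron balls are closed under locally uniform convergence, so $\|\int v_t\,dt\|_{\mathcal B}\le\int\|v_t\|_{\mathcal B}\,dt$. Also, $C_c^\infty$ functions have finite Barron norm.

For a.e. $x$ we have $Dw(x)=\int 1_{a\cdot x+b>0}\,d\mu\,a^\top$. The quantities $|w(x)|/(1+|x|)$, $\operatorname{Lip}(w)$ and $\|Dw(x)\|_*$ are all at most $\|w\|_{\mathcal B}$.

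Say that a hyperplane *separates* two points if it meets the closed segment between them. The formula for $Dw$ gives a measure $\nu_w$ on hyperplanes, of mass at most $\|w\|_{\mathcal B}$, such that for $x,x'$ outside a null set,
$$\|Dw(x)-Dw(x')\|_*\le\nu_w\{H:\ H\text{ separates }x,x'\}.\tag{1}$$

### 2.2 Networks and flows

A *model of cost at most $R$* is either a stable network of cost at most $R$, or the flow of a jointly measurable drift with $\int_0^1\|v_t\|_{\mathcal B}\,dt\le R$. Its input has law $\gamma_d$. Barron drifts are Lipschitz, so every finite-cost solution of the continuity equation comes from such a flow [14, Section 8.1].

Let $G_t$ map the output of a model back to its state at time $t$. For a network, this is the state after $t$ blocks, and $\int dt$ below means a sum over $0\le t<L$. Set $J_t=\log\det(I+Dw_{t+1})$ for a network and $J_t=\operatorname{div}v_t$ for a flow.

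The function $\log\det(I+\cdot)$ is $2$-Lipschitz in nuclear norm on matrices of operator norm at most $1/2$. Together with Grönwall's inequality and change of variables, this gives two properties.

- **(P1)** Every *transition map*, from the state at one time to the state at an earlier or later time, is an $e^{2R}$-Lipschitz homeomorphism. Its Jacobian determinant lies in $[e^{-2R},e^{2R}]$, and it multiplies $1+|x|$ by at most $e^{2R}$.
- **(P2)** The output density satisfies $\log p(x)=\log\gamma_d(G_0x)-\int J_t(G_tx)\,dt$ for a.e. $x$.

## 3 Approximation Theory at Finite Depth

### 3.1 Upper bounds

The following result assumes no regularity in time.

**Theorem 3 (Discretization).** *Let $\pi$ be the output law of a flow of cost at most $R$, and let $L\ge4R$.*

1. *Some $\rho\in\mathcal N_L(R)$ satisfies $\mathrm{TV}(\rho,\pi)\le Cde^{CR}/L$.*
2. *For every $\zeta\in(0,1]$, some $\rho\in\mathcal N_L((1+\zeta)R)$ satisfies $W_1(\rho,\pi)\le\Gamma^C/(\zeta L^2)$.*

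*Proof.* See Section A.2. The first network integrates the drift over $L$ intervals. The second adds a Barron approximation of the quadratic Taylor term to each block. ∎

### 3.2 Intuition: jumps along curves

A ReLU neuron makes the log-density jump across a hyperplane, and later layers bend that hyperplane. Conjugating one neuron by a shear therefore produces a jump along a prescribed curve. We draw $N$ such curves in the plane, each with a jump of size about $1/N$. Each curve makes $m$ tiny random wiggles, where $m$ is a power of $\log N$. The total cost stays bounded.

One layer of a competitor can produce arbitrarily many jumps. However, all of them lie on level sets of affine functions of that layer's coordinates $G_t$. We restrict these coordinates to $m$ vertical lines, one per wiggle. On each line, the coordinates of *all* $L$ layers can be described at the relevant accuracy by about $\sqrt{LN}$ bits, whatever the width.

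The target contains at least $N$ random bits per line. When $L\ll N$, a union bound shows that half of the wiggles cannot be followed by the available level sets. Producing their jumps a few at a time then exceeds the budget.

### 3.3 A depth lower bound

**Theorem 4 (Depth lower bound).** *For every $\delta\in(0,1]$ there is a measure $\pi^\delta$ on $\mathbb R^2$ with the following property. For each $d\ge2$, the measure $\pi=\pi^\delta\otimes\gamma_{d-2}$ satisfies $D(\gamma_d,\pi)\le\delta$. For all $L\ge1$, $R>0$ and $\rho\in\mathcal N_L(R)$,*
$$\mathrm{TV}(\rho,\pi)\ge\frac{(\delta/\Gamma)^C}{L},\qquad W_1(\rho,\pi)\ge\frac{(\delta/\Gamma)^C}{L^2}.\tag{2}$$

*Proof.* The target is constructed in Section A.4, and (2) is proved in Section A.5. ∎

Thus the exponents persist even for budgets $R=o(\log L)$, and even after adding $L^{o(1)}$ auxiliary Gaussian coordinates.

**Corollary 1 (Nonconvergence).** *For this target, $D^{(L)}(\gamma_d,\pi)\ge1/2$ for every $L$. If the infimum is restricted to stable networks, it equals $+\infty$.*

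*Proof.* By (2), no stable network generates $\pi$. Every network of cost at most $1/2$ is stable. ∎

Allowing an endpoint error $L^{-\alpha}$ in total variation reveals a threshold for the optimal cost of stable networks. If $\alpha<1$, its limsup is at most $D(\gamma_d,\pi)$ for every target. If $\alpha>1$, it grows at least like $\log L$ for ours. In $W_1$ the threshold is $\alpha=2$.

### 3.4 Transports with no regularity in time

For a flow of cost at most $R$, let $K$ be the centered ball of radius $3\sqrt d\,e^R$. Define
$$\sigma_L(v):=\inf_{\bar v}\int_0^1\|v_t-\bar v_t\|_{C(K)}\,dt ,$$
where $\bar v$ ranges over step functions with at most $L$ pieces and values in $C(K;\mathbb R^d)$. The breakpoints are free.

**Theorem 5 (Lower bound for regular flows).** *Let $\pi$ be as in Theorem 4. If a flow of cost at most $R$ satisfies $\sigma_L(v)\le(\delta/\Gamma)^C$, then its output law $\rho$ satisfies (2).*

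*Proof.* See Section A.5. ∎

This covers drifts with $L$ constant pieces, for which $\sigma_L(v)=0$. It also shows that along any finite-cost transport ending exactly at $\pi$, the quantity $\sigma_L(v)$ decays no faster than a power of $1/\log L$.

**Corollary 2 (No fractional regularity).** *Let $v$ be a flow of finite cost from $\gamma_d$ to $\pi$. There are no $\alpha>0$ and $k\in\mathbb N$ for which*
$$\int_0^{1-\tau}\|v_{t+\tau}-v_t\|_{H^{-k}(2K)}\,dt=O(\tau^\alpha)\qquad(\tau\downarrow0).$$

*Proof.* Suppose otherwise. Let $\bar v$ average $v$ over $L$ equal intervals. Then $\int\|v_t-\bar v_t\|_{H^{-k}(2K)}\,dt=O(L^{-\alpha})$ and $\int\operatorname{Lip}(v_t-\bar v_t)\,dt\le2R$. Mollification in space at scale $\epsilon\le1$ gives
$$\sigma_L(v)\le2R\epsilon+O(\epsilon^{-k-d/2}L^{-\alpha}).$$
Optimizing $\epsilon$ makes $\sigma_L(v)$ polynomially small, contradicting Theorem 5. ∎

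The corollary applies to every geodesic from $\gamma_d$ to $\pi$, under every time parametrization. A longer path of finite cost does not help.

## 4 Outlook

For the ReLU activation, the Barron distance controls the depth of a generative model at the rates in Theorem 1, and at no better polynomial rate. The exponent $C$ in our lower bound is large, so the result is asymptotic in nature. It also leaves room for regularity estimates under additional smoothness assumptions on the target.

**Question 1.** Can the logarithmic factors be removed from the worst-case rates?

**Question 2.** Does Theorem 4 hold for blocks that fold space? Our proof uses stability both to write the density and to control the inverse maps.

## A Proofs

### A.1 Estimates for general models

**Lemma 1 (Slabs).** *Let $G$ be a transition map of a model of cost at most $R$, and let $Z\sim\gamma_d$. For every hyperplane $H$ and every $\eta>0$,*
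$$\mathbb P\big(\operatorname{dist}(GZ,H)\le\eta(1+|Z|)\big)\le\Lambda\eta,\qquad\Lambda:=Cde^{6R}.$$

*Proof.* Let $\psi\ge0$ be Lipschitz with compact support. The integral of $\psi\circ G^{-1}$ over any hyperplane is at most $\|\nabla(\psi\circ G^{-1})\|_{L^1}\le e^{4R}\|\nabla\psi\|_{L^1}$. Changing variables once more gives
$$\int_{\operatorname{dist}(Gz,H)\le\varrho}\psi(z)\,dz\le2\varrho\, e^{6R}\|\nabla\psi\|_{L^1}.$$
For each integer $k\ge0$, apply this with $\psi_k(z)=\gamma_d(z)\big(1-\big||z|-k\big|\big)_+$ and $\varrho=\eta(k+2)$. These functions sum to $\gamma_d$, and
$$\sum_k(k+2)\|\nabla\psi_k\|_{L^1}\le2\,\mathbb E(3+|Z|)(1+|Z|)\le Cd.\qquad∎$$

**Lemma 2 (Crossings).** *Let $p$ be the output density of a model of cost at most $R$. Let $(X_e,X_e')$ be finitely many pairs of random points, each point having an absolutely continuous law. For any random set $S$ of indices,*
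$$\begin{aligned}\mathbb E\sum_{e\in S}|\log p(X_e)-\log p(X_e')|\le{}&e^{4R}\,\mathbb E\sum_{e\in S}|X_e-X'_e|\,(1+|X_e|+|X'_e|)\\&+2R\sup_{t,H}\mathbb E\,\#\{e\in S: H\text{ separates }G_tX_e,\,G_tX_e'\}.\end{aligned}$$

*Proof.* Use (P2). By (P1), its Gaussian term contributes at most the first term on the right. For each fixed $t$, bound the increment of $J_t$ by twice the right side of (1). Now apply Tonelli's theorem. ∎

**Lemma 3 (Interpolation).** *Output laws $p,p'$ of models of cost at most $R$ satisfy $\mathrm{TV}(p,p')^2\le Cd^{3/2}e^{9R}\,W_1(p,p')$.*

*Proof.* For positive densities,
$$\mathrm{TV}(p,q)=\mathbb E_p(1-q/p)_+\le\mathbb E_p(\log p-\log q)_+.\tag{3}$$
Apply Lemma 2 to the pair $(X,X+y)$, where $X\sim p$ and $|y|\le1$. A separating hyperplane lies within $e^{2R}|y|$ of $G_tX$, and $G_tX$ is the image of a Gaussian under a transition map. Lemma 1 therefore gives
$$\mathrm{TV}(p,p(\cdot+y))\le Cde^{9R}|y|.$$
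This bound is trivial for $|y|>1$, and it also holds for $p'$. Convolving both laws with a Gaussian of covariance $\epsilon^2I$ yields
$$\mathrm{TV}(p,p')\le Cd^{3/2}e^{9R}\epsilon+W_1(p,p')/\epsilon .$$
Optimize over $\epsilon$. ∎

### A.2 Upper bounds

Divide $[0,1]$ into intervals $I_\ell=[t_{\ell-1},t_\ell]$, each of cost at most $r:=R/L\le1/4$. Put $\bar w_\ell=\int_{I_\ell}v_t\,dt$. Let $Y_t$ be the trajectory started at $Z\sim\gamma_d$. Then $1+|Y_t|\le\Xi:=e^R(1+|Z|)$.

On a given interval $I_\ell$, write $Y=Y_{t_{\ell-1}}$ and $U_t=\int_{t_{\ell-1}}^tv_\tau\,d\tau$. We have
$$\|U_t\|_{\mathcal B}\le r,\qquad|Y_t-Y|\le r\Xi,\qquad|Y_t-Y-U_t(Y)|\le r^2\Xi .\tag{4}$$

*Proof of Theorem 3(1).* Take the network with branches $\bar w_\ell$, and call its output density $\rho$. Run it backward from $\hat Y_L=Y_1$ to obtain states $\hat Y_\ell$. Each inverse block is $e^{2r}$-Lipschitz, so (4) gives, for $t\in I_\ell$,
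$$|\hat Y_{\ell-1}-Y_t|\le(Le^{2R}r^2+r)\,\Xi\le\eta(1+|Z|),\qquad\eta:=e^{4R}/L .$$
We may assume $\eta\le1$. Use (P2) and the inequality $\log\det(I+P)\le\operatorname{tr}P+\frac12\|P\|_F^2$ to obtain
$$\log\frac{\pi}{\rho}(Y_1)\le\frac{|\hat Y_0|^2-|Z|^2}{2}+Lr^2+\sum_\ell\int_{I_\ell}\big|\operatorname{div}v_t(\hat Y_{\ell-1})-\operatorname{div}v_t(Y_t)\big|\,dt .$$
By (1), (3) and Lemma 1, $\mathrm{TV}(\rho,\pi)\le Cd\eta+R^2/L+R\Lambda\eta$. ∎

For the second-order scheme, we approximate the product of a neuron and the derivative of another neuron.

**Lemma 4 (Products).** *Let $f(x)=a\cdot x+b$ with $|a|=1$, and $g(x)=a'\cdot x+b'$ with $|a'|+|b'|=1$. For $0<\epsilon\le1\le T$, there is a scalar function $q$ with $\|q\|_{\mathcal B}\le CT^2/\epsilon$ and*
$$|1_{f>0}\,g_+-q|\le\epsilon+T\,1_{0<f<\epsilon}\qquad\text{on }\{1+|x|\le T\}.$$

*Proof.* If $|b|>T$, then $f$ has constant sign on this ball, and $q=g_+$ or $q=0$ works. Otherwise $|f|\le2T$ and $|g|\le T$ there.

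Choose a smooth $\chi\ge0$, supported in $[1/2,2]$, with $\sum_{j\in\mathbb Z}\chi(2^jt)=1$ for $t>0$. Let $\mathcal J=\{j:\epsilon/2\le2^{-j}\le4T\}$ and $\vartheta(t)=\sum_{j\in\mathcal J}\chi(2^jt)$. Then $0\le\vartheta\le1$, with $\vartheta=1$ on $[\epsilon,2T]$ and $\vartheta=0$ on $(-\infty,0]$. Hence $q=g\,\vartheta(g)\vartheta(f)$ has the stated error.

With $\psi(s,t)=s\chi(s)\chi(t)\in C_c^\infty(\mathbb R^2)$, we have $q=\sum_{i,j\in\mathcal J}2^{-i}\psi(2^ig,2^jf)$. Substitution into a Barron representation of $\psi$ gives
$$\|q\|_{\mathcal B}\le C\sum_{i,j\in\mathcal J}2^{-i}(1+2^i+2^{j+1}T)\le CT^2/\epsilon.\qquad∎$$

*Proof of Theorem 3(2).* Set $T=e^R(1+\sqrt d+\sqrt{8\log L})$. Gaussian concentration gives $\mathbb P(\Xi>T)\le L^{-4}$. For a random vector $X$, write $[X]=\mathbb E\,|X|1_{\Xi\le T}$.

Fix an interval $I_\ell$. A neuron is affine on the segment from $Y$ to $Y+U_t(Y)$ unless its hyperplane passes within $r\Xi$ of $Y$. With (4), this gives almost surely
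$$|v_t(Y_t)-v_t(Y)-Dv_t(Y)U_t(Y)|\le\|v_t\|_{\mathcal B}\,r^2\Xi+r\Xi\;\nu_{v_t}\{H:\operatorname{dist}(Y,H)\le r\Xi\}.$$
Put $P_\ell(x)=\int_{I_\ell}Dv_t(x)U_t(x)\,dt$. Integrating and using Lemma 1, we get
$$[\,Y_{t_\ell}-Y-\bar w_\ell(Y)-P_\ell(Y)\,]\le C\Lambda e^RTr^3.\tag{5}$$

Each field $Dv_t\,U_t$ is a mixture of vector multiples of the products in Lemma 4, with total mass at most $r\|v_t\|_{\mathcal B}$. Measure fields $P$ by the seminorm $[P(Y)]$. The distance from $P$ to the Barron ball of radius $\varrho$ is a continuous sublinear function of $(P,\varrho)$. Jensen's inequality and Lemmas 1 and 4 therefore give a field $Q_\ell$ with
$$\|Q_\ell\|_{\mathcal B}\le C_1r^2T^2/\epsilon,\qquad[\,P_\ell(Y)-Q_\ell(Y)\,]\le C\Lambda Tr^2\epsilon ,$$
where $C_1$ is universal. If $\epsilon>1$, the same bounds hold with $Q_\ell=0$.

Choose $\epsilon=C_1T^2r/\zeta$ and $w_\ell=\bar w_\ell+Q_\ell$. Then $\|w_\ell\|_{\mathcal B}\le(1+\zeta)r\le1/2$. By (5), the one-step error is at most $C\Lambda e^RT^3r^3/\zeta$.

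Forward compositions of these blocks are $e^{2R}$-Lipschitz. Summing the errors shows that the network $F$ satisfies $[F(Z)-Y_1]\le\Gamma^C/(\zeta L^2)$. Finally, $|F(Z)-Y_1|\le2e^{2R}(1+|Z|)$. By Cauchy–Schwarz, the event $\Xi>T$ contributes at most $Ce^{2R}\sqrt d/L^2$. ∎

### A.3 Restriction to lines

Extend a vector sequence $g(0),\dots,g(n)$ to $\mathbb Z$ by repeating its first and last values. Define its *bending* by
$$V(g)=\sum_{i\in\mathbb Z}|\Delta g(i)|,\qquad\Delta g(i)=g(i+1)-2g(i)+g(i-1).$$
This is a seminorm. A scalar sequence $f$ has a *$\kappa$-crossing* at $i$ if $f(i)$ and $f(i+1)$ have opposite signs and both have modulus at least $\kappa/2$.

**Lemma 5 (Bending).** *Let $g$ be an $\mathbb R^d$-valued sequence and $f$ a scalar sequence.*

1. *$V(w\circ g)\le\|w\|_{\mathcal B}V(g)$ for every Barron field $w$.*
2. *The sequence $f$ has at most $V(f)/(2\kappa)$ $\kappa$-crossings.*
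3. *For $\eta>0$, the sequence $f$ is within $\eta$ of its linear interpolant on some set of at most $3+2\sqrt{nV(f)/\eta}$ knots.*

*Proof.* (1) Since $\sum_i\Delta f(i)=0$, the bending of a scalar sequence is twice the negative mass of its second difference. Convexity gives $\Delta(f_+)\ge1_{f>0}\,\Delta f$, so $V(f_+)\le V(f)$. Apply this to $f=a\cdot g+b$ and integrate over the neurons.

(2) Summation by parts gives
$$\sum_i\big(\operatorname{sgn}f(i+1)-\operatorname{sgn}f(i)\big)\big(f(i+1)-f(i)\big)\le V(f).$$
All terms are nonnegative, and each $\kappa$-crossing contributes at least $2\kappa$.

(3) We may assume $V(f)>0$. Put $q=\lceil\sqrt{nV(f)/\eta}\rceil$. Take as knots the index $n$ and the multiples of $\lceil n/q\rceil$ in $[0,n)$. For $1\le j\le q$, add the first index where the running sum of $|\Delta f|$ reaches $jV(f)/q$. This gives at most $2q+1$ knots. Between consecutive knots, the increments of $f$ differ by at most $V(f)/q$. The interpolation error is thus at most $nV(f)/q^2\le\eta$. ∎

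Let $A_*$ be a sufficiently large universal constant. A *scale* is a pair $(A,M)$ of powers of two with $A\ge A_*$ and $1\le M\le2^{A-1}$. For each scale, set
$$N=A^{28}M,\quad m=A^8,\quad B=A^{12},\quad n=NB,\quad\kappa=A^{-5},\quad s=\frac{A^{-2}}N,\quad h=\frac{A^{-30}}N .$$
Note that $m^2Bh=s$, and that $\log n$ and $\log(1/h)$ are at most $CA$.

Let $\mathcal G$ consist of all families $(g_0,\dots,g_M)$ of sequences $\{0,\dots,n\}\to\mathbb R^A$ such that
$$\max_{\ell,i}|g_\ell(i)|\le A/h,\qquad V(g_0)+\sum_{\ell=1}^MV(g_\ell-g_{\ell-1})\le A .$$

**Lemma 6 (Entropy).** *For the distance $\max_{\ell,i}|g_\ell(i)-g'_\ell(i)|$, the set $\mathcal G$ has a $\kappa/4$-net $\mathcal G_0\subseteq\mathcal G$ with at most $e^{N/2}$ elements.*

*Proof.* Call $g_0$ and the dyadic increments $g_{(j+1)2^k}-g_{j2^k}$ the *pieces* of a family. There are $2M$ pieces and at most $A$ dyadic levels. Thus their total bending is at most $A^2$, and each $g_\ell$ is a sum of at most $A+1$ pieces.

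The pieces have $2MA$ scalar coordinates, of total bending at most $A^3$. Apply Lemma 5(3) to each coordinate with $\eta=A^{-8}$. By Cauchy–Schwarz, the total number of knots is at most
$$6MA+2\sqrt{2MA\cdot nA^3/\eta}\le CN/A^2 .$$
For each knot, record its piece, its coordinate, its position, and its value rounded to a multiple of $\eta$. Each record has at most $e^{CA}$ possibilities. Hence there are at most $e^{CN/A}\le e^{N/2}$ lists of records.

Two families with the same list are within distance $4\eta(A+1)\sqrt A\le\kappa/4$. Keep one family for each list that occurs. ∎

An *edge* is a pair $(k,i)$ with $0\le k<m$ and $0\le i<n$. Split the edges in each column $k$ into $N$ groups of $B$ consecutive edges. A *marking* selects one edge from each of the $Nm$ groups.

Let $\mathbf g=(g^k)_{k<m}\in\mathcal G_0^m$. Choose $1\le\ell\le M$, vectors with $|\theta|+|\theta'|\le1$, and $b\in\mathbb R$. The corresponding *cut* of $\mathbf g$ is the set of edges $(k,i)$ such that
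$$\theta\cdot g^k_{\ell-1}+\theta'\cdot g^k_\ell+b$$
has a $\kappa$-crossing at $i$. The same parameters are used in every column.

**Lemma 7 (A hard marking).** *There is a marking with the following property. For every $\mathbf g\in\mathcal G_0^m$, some set $S(\mathbf g)$ of at least $Nm/2$ marked edges meets each cut of $\mathbf g$ in at most $\kappa m$ edges.*

*Proof.* By Lemma 5(2), a cut has at most $mA^6$ edges. For fixed $\mathbf g$ and $\ell$, it is determined by the signs of $2m(n+1)$ affine functions of $(\theta,\theta',b)\in\mathbb R^{2A+1}$. Any $Q$ affine functions on $\mathbb R^D$ have at most $(2Q+1)^D$ sign patterns. Thus $\mathbf g$ has at most $e^{CA^2}$ cuts, one of which is empty.

Mark one edge in each group, independently and uniformly. A fixed union of $N/\kappa$ cuts has at most $NmA^{11}$ edges. The number of marked edges in it is a sum of independent Bernoulli variables, with mean at most $Nm/A$. By Chernoff's bound, this number reaches $Nm/2$ with probability at most
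$$(2e/A)^{Nm/2}\le e^{-Nm}.$$
The number of choices of $\mathbf g$ and of such a union is at most $\exp(Nm/2+CNA^7)<e^{Nm}$. We can therefore fix a marking for which every such union contains fewer than $Nm/2$ marked edges.

Given $\mathbf g$, start with all marked edges. Whenever a cut contains more than $\kappa m$ remaining edges, delete those edges. This stops after at most $N/\kappa$ steps, so fewer than $Nm/2$ edges are deleted. Let $S(\mathbf g)$ be the remainder. ∎

### A.4 Construction of the target

Use coordinates $(u,y)$ in the plane. Let $A_0$ be the least power of two that is at least $A_*/\delta$. List the scales with $A\ge A_0$ in lexicographic order. Assign each a horizontal strip of height $A^{-2}$, stacking the strips upward from $y=0$. There are $A$ scales for each value of $A$, so the total height is $2/A_0\le1$.

Consider one strip, with lower boundary $y_0$, and take the marking from Lemma 7. For $0\le j<N$, define a function $c_j$ as follows. If $(k,i)$ is the marked edge in group $j$ of column $k$, set
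$$c_j(u)=y_0+h\big(i+\tfrac34\big)\qquad\text{for }u\in\Big[\frac km,\frac{k+1/2}m\Big].$$
Interpolate linearly between these intervals, and extend by constants at both ends. Give each curve the weight $s$ of its strip. The curves of all strips together form one strictly increasing sequence.

For a curve $c$ of weight $s$, run the following three drifts in order, each for unit time:
$$-(c(u)-c(0))\,e_2,\qquad s\,(y-c(0))_+\,e_2,\qquad(c(u)-c(0))\,e_2 .$$
Their combined effect is
$$y\mapsto y+(e^s-1)(y-c(u))_+ .\tag{6}$$
The function $c$ has fewer than $2m$ breakpoints. They lie in $[0,1]$, and the slope changes by at most $2mBh$ at each. Each shear therefore costs at most $8m^2Bh=8s$. The middle drift costs at most $2s$.

Apply the maps (6) for all curves, from bottom to top, and reparametrize time to $[0,1]$. Each strip costs at most $18Ns=18A^{-2}$. The total cost is at most $36/A_0\le\delta$. Let $\pi^\delta$ be the output law. The same drifts show that $D(\gamma_d,\pi^\delta\otimes\gamma_{d-2})\le\delta$.

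Since the curves are ordered, the inverse of the endpoint map is $(u,y)\mapsto(u,\Theta(u,y))$, where
$$\Theta(u,y)=\int_0^y\exp\Big(-\sum_cs_c\,1_{y'>c(u)}\Big)\,dy'$$
and $s_c$ is the weight of $c$. Consequently,
$$\pi^\delta(u,y)=\gamma_1(u)\,\gamma_1(\Theta(u,y))\,\partial_y\Theta(u,y).$$
We have $\sum_cs_c\le1$, and the last two factors are nonincreasing in $y\ge0$. This gives the two properties we need:

- **(T1)** On $[0,1]^2$, the density $\pi^\delta$ is bounded below by a positive universal constant.
- **(T2)** Along an upward segment in $\{y\ge0\}$ that crosses a curve of weight $s$, the function $\log\pi^\delta$ drops by at least $s$.

### A.5 Lower bounds

**Proposition 1.** *Let $\pi=\pi^\delta\otimes\gamma_{d-2}$, and let $\rho$ be the output density of a model of cost at most $R$. Let $(A,M)$ be a scale with $A\ge A_*de^{7R}/\delta$. Suppose there are times $t_0\le\dots\le t_M$ such that each $t$ admits $1\le\ell\le M$ and $\lambda\in[0,1]$ with*
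$$\big|G_t-(1-\lambda)G_{t_{\ell-1}}-\lambda G_{t_\ell}\big|\le\kappa h/4\qquad\text{on }\{|x|\le2\sqrt d\}.\tag{7}$$
*Then $\mathrm{TV}(\rho,\pi)\ge A^{-61}/M$.*

*Proof.* **Step 1: a random grid.** Take $\xi,\xi'$ uniform on $[0,1/2]$, and $z\sim\gamma_{d-2}$ conditioned on $|z|^2\le2d$, all independent. In the strip of $(A,M)$, define
$$x_{k,i}=\Big(\frac{k+\xi}m,\ y_0+h(i+\xi'),\ z\Big),\qquad0\le k<m,\quad0\le i\le n .$$
These points have norm at most $2\sqrt d$. Identify the edge $(k,i)$ with the pair $(x_{k,i},x_{k,i+1})$. Every marked edge crosses a curve of weight $s$.

The first two coordinates of the grid points are uniform on disjoint rectangles in $[0,1]^2$, each of area $h/(4m)$. The conditioning event for $z$ has probability at least $1/2$. Together with (T1), this shows that for every measurable set $E$,
$$\mathbb E\,\#\{(k,i):x_{k,i}\in E\}\le\frac{Cm}h\min\{\gamma_d(E),\pi(E)\}.\tag{8}$$

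**Step 2: encoding the model.** Each sequence $x_{k,\cdot}$ has bending $2h$. For a network, Lemma 5(1) gives
$$V(G_{t-1}x_{k,\cdot})\le\frac{V(G_tx_{k,\cdot})}{1-\|w_t\|_{\mathcal B}}.$$
For a flow, use Lemma 5(1) and Grönwall's inequality. In both cases, $V(G_tx_{k,\cdot})\le2he^{2R}$ for all $t$. Another application of the lemma bounds the total bending of the increments between the times $t_\ell$ by $2hRe^{2R}$.

Regard $\mathbb R^d$ as a subspace of $\mathbb R^A$. By these bounds and (P1), the family $(h^{-1}G_{t_\ell}x_{k,\cdot})_{\ell}$ belongs to $\mathcal G$. Let $g^k$ be the first element of $\mathcal G_0$, in a fixed ordering, within distance $\kappa/4$ of it. Let $S=S(\mathbf g)$ be the resulting random set from Lemma 7.

**Step 3: the model varies little on $S$.** Fix $t$ and a hyperplane $H=\{a\cdot x+b=0\}$ with $|a|=1$. Take $\ell$ and $\lambda$ from (7). The sequences
$$h^{-1}(a\cdot G_tx_{k,\cdot}+b)\qquad\text{and}\qquad(1-\lambda)a\cdot g^k_{\ell-1}+\lambda a\cdot g^k_\ell+b/h$$
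differ by at most $\kappa/2$.

Consider the edges whose images under $G_t$ are separated by $H$. Those with both images farther than $\kappa h$ from $H$ all belong to one cut of $\mathbf g$. At most $\kappa m$ of them lie in $S$. Each remaining edge has an endpoint whose image is within $\kappa h$ of $H$. By (8) and Lemma 1, the expected number of such edges is at most $C\Lambda\kappa m$.

Lemma 2 and the lower bound on $A$ now give
$$\mathbb E\sum_{(k,i)\in S}|\log\rho(x_{k,i+1})-\log\rho(x_{k,i})|\le Ce^{4R}\sqrt d\,Nmh+CR\Lambda\kappa m\le\frac{2m}{A^4}.\tag{9}$$

**Step 4: accuracy forces more variation.** Suppose $\mathrm{TV}(\rho,\pi)<A^{-61}/M$. Let $E=\{|\log\rho-\log\pi|>s/4\}$. On $E$ we have $|\rho-\pi|\ge s\pi/8$, so $\pi(E)\le16\,\mathrm{TV}(\rho,\pi)/s$. By (8), the expected number of edges with an endpoint in $E$ is at most
$$\frac{Cm\,\mathrm{TV}(\rho,\pi)}{hs}\le\frac{CNm}{A}\le\frac{Nm}4 .$$
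On every other marked edge, (T2) shows that $\log\rho$ changes by at least $s/2$. Since $|S|\ge Nm/2$, the left side of (9) is at least
$$\frac{Nm}4\cdot\frac s2=\frac m{8A^2}.$$
This contradicts (9). ∎

*Proof of Theorems 4 and 5.* Let $A$ be the least power of two that is at least $A_*de^{7R}\log(3L)/\delta$. Let $M$ be the least power of two that is at least $A^{65}L$. Then $A\le(\Gamma/\delta)^C$ and $M\le2^{A-1}$.

It suffices to verify (7). Indeed, Proposition 1 then gives $\mathrm{TV}(\rho,\pi)\ge A^{-127}/L$. Lemma 3, with cost bound $R+1$, gives the $W_1$ estimate.

For a network, list all its layers among the times $t_\ell$, repeating the last one as needed. Then (7) holds with zero error. This proves Theorem 4.

For a flow, the hypothesis of Theorem 5, with $C$ large enough, provides a step function $\bar v$ with at most $L$ pieces and
$$\int_0^1\|v_t-\bar v_t\|_{C(K)}\,dt\le A^{-64}.$$
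Take the common refinement of three partitions: the pieces of $\bar v$, a partition into $M/4$ intervals of equal cost, and a partition into $M/4$ intervals of equal integrated error. It has at most $M$ intervals. Use its endpoints as the times $t_\ell$, again with repetitions.

Fix a nondegenerate interval $[t_{\ell-1},t_\ell]$, on which $\bar v_t=\bar w$. Let $|x|\le2\sqrt d$ and $x'=G_{t_{\ell-1}}x$. The trajectory satisfies $1+|G_tx|\le3\sqrt d\,e^R$, so it stays in $K$. For $t$ in the interval, integrating the ODE gives
$$G_tx=x'+(t-t_{\ell-1})\,\bar w(x')+\mathcal E_t,$$
where
$$|\mathcal E_t|\le\Big(\frac{4R}M\Big)^23\sqrt d\,e^R+\frac{4A^{-64}}M\le\frac{5A^{-64}}M .$$
Take $\lambda=(t-t_{\ell-1})/(t_\ell-t_{\ell-1})$. The error in (7) is then
$$|\mathcal E_t-\lambda \mathcal E_{t_\ell}|\le\frac{10A^{-64}}M\le\frac{A^{-63}}{4M}=\frac{\kappa h}4 .$$
This proves Theorem 5. ∎
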